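# On the dimension-free convergence of harmonic Ritz values and harmonic Ritz vectors in Krylov subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\lambda,\mathbf x)$ be a simple isolated eigenpair of a non-Hermitian matrix or bounded operator $A$. We approximate it by the harmonic Rayleigh–Ritz method with target $\tau$ from an $m$-dimensional subspace $\mathcal K$, and put $\epsilon=\sin\angle(\mathbf x,\mathcal K)$. The known general bounds for the harmonic Ritz value are of order $\epsilon^{1/m}$, which does not tend to zero when $\epsilon$ decays like $q^m$. Those for the harmonic Ritz vector require a separation condition on computed quantities.

For Krylov subspaces, including restarted and rational ones, and for $\epsilon$ below a threshold, we replace $1/m$ by $1/k$. Here $k-1$ is the longest possible stagnation of GMRES on a fixed operator determined by $A$, $\lambda$ and $\tau$. The constant and the threshold do not depend on $m$, and the exponent is attained for matrices satisfying a generic coupling condition. We prove that harmonic Ritz values converge along every sequence of Krylov subspaces with $\epsilon\to0$ *if and only if* $\tau$ can be joined to $\lambda$ by a path avoiding the rest of the spectrum. For a compact set of such targets, and also for block Krylov subspaces of fixed block size, a harmonic Ritz pair has error $O(\epsilon)$ unless $\tau$ lies in one of a bounded number of small discs. No separation condition is needed.

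## 1. Introduction

The harmonic Rayleigh–Ritz method is a standard way to extract interior eigenpairs of a large matrix $A$ from a search subspace [13, 14]. Given a subspace $\mathcal K$ of dimension $m$ and a target $\tau$ outside the spectrum, a harmonic Ritz pair $(\theta,\mathbf y)$ satisfies

$$
\mathbf 0\ne\mathbf y\in\mathcal K,\qquad (A-\theta I)\mathbf y\ \perp\ (A-\tau I)\mathcal K. \tag{1.1}
$$

If the columns of $V$ form a basis of $\mathcal K$, the finite harmonic Ritz values are the zeros of

$$
\det\big(V^{\rm H}(A-\tau I)^{\rm H}(A-zI)V\big). \tag{1.2}
$$

Let $(\lambda,\mathbf x)$ be a simple eigenpair and $\epsilon=\sin\angle(\mathbf x,\mathcal K)$. The basic question is whether a small $\epsilon$ forces an accurate harmonic Ritz pair. Jia [11] and Chen and Jia [3] studied it under the assumption that a Rayleigh quotient matrix is uniformly nonsingular, and Wu [20] removed that assumption.

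Two gaps remain. First, the bound for the harmonic Ritz value is of order $\epsilon^{1/m}$. In a Krylov method, $\epsilon$ typically becomes small like $q^m$, and then $\epsilon^{1/m}$ tends to $q$. Hence the bound does not show that the harmonic Arnoldi method gains accuracy as $m$ grows. Second, the bound for the harmonic Ritz vector assumes that the other harmonic Ritz values are separated from $\lambda$, which is not known a priori.

We address both gaps in terms of the *residual rank* of $\mathcal K$, defined as $\dim(\mathcal K+A\mathcal K)-\dim\mathcal K$. It is at most one for a Krylov subspace $\mathcal K_m(A,\mathbf u)={\rm span}\{\mathbf u,\dots,A^{m-1}\mathbf u\}$. This covers rational Krylov subspaces and the subspaces of implicitly or thickly restarted methods [17]. The residual rank is at most $b$ for a block Krylov subspace of block size $b$. Our results are as follows.

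1. For residual rank one and small $\epsilon$, some harmonic Ritz value has error at most $C\epsilon^{1/k}$, provided a GMRES stagnation index $k=k(\tau)$ is finite. The constants are explicit and independent of the subspace (Theorem 4.1). For matrices, the exponent is attained under a generic coupling condition (Theorem 4.2).
2. Suppose that the residual rank is bounded and that the target ranges over a compact set connected to $\lambda$ off the rest of the spectrum. Then, for small $\epsilon$, a harmonic Ritz pair has error $O(\epsilon)$ unless $\tau$ is close to $\lambda$ or to one of $N$ exceptional points, with $N$ independent of $m$ (Theorem 5.3). If $\epsilon$ decays geometrically along a sequence of such subspaces, the vectors converge for all of these targets outside a set of Hausdorff dimension zero (Corollary 5.4).
3. Harmonic Ritz values converge along all sequences of Krylov subspaces with $\epsilon\to0$ exactly when the rest of the spectrum does not separate $\tau$ from $\lambda$ (Theorem 6.1).

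For matrices, the point of the first two results is that no constant involves $m$ or the order of $A$. The third concerns operators, and it identifies the obstruction to such uniformity.

Throughout, $A$ is a bounded operator on $\mathbb C^n$, $n\ge2$, or on a complex Hilbert space, and $\Lambda(A)$ is its spectrum. The eigenvalue $\lambda$ is isolated and algebraically simple, $\|\mathbf x\|=1$, $\tau\notin\Lambda(A)$, and $\epsilon<1$. We do not require $\lambda$ to be the eigenvalue nearest to $\tau$. With respect to ${\rm span}\{\mathbf x\}\oplus\mathbf x^\perp$ we write

$$
A=\begin{bmatrix}\lambda&\mathbf w^{\rm H}\\ \mathbf 0&A_\perp\end{bmatrix},\qquad {\rm sep}(z)=\|(A_\perp-zI)^{-1}\|^{-1},
$$

with ${\rm sep}(z)=0$ on $\Lambda(A_\perp)=\Lambda(A)\setminus\{\lambda\}$. Let $\Omega_\lambda$ be the connected component of $\mathbb C\setminus\Lambda(A_\perp)$ containing $\lambda$. We fix $0<s\le{\rm sep}(\lambda)$ and put

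$$
a=\|A-\lambda I\|,\qquad \kappa=a\,\|(A-\tau I)^{-1}\|,\qquad \chi=\kappa+a^2/s^2 .
$$

Note that $s\le a$, and hence $a/s\le\chi$. In the proofs we shift $A$ and $\tau$ so that $\lambda=0$.

## 2. Some related work

The closest results are the following two for matrices, due to Wu. The first extends a Hermitian bound of Vecharynski [18].

**Theorem 2.1** [20, Section 3]. *Let $(\theta,\mathbf y)$ be a harmonic Ritz pair and let $P$ be the orthogonal projector onto $(A-\tau I)\mathcal K$. Let $\widehat G$ be the compression of $(A-\tau I)^{-1}$ to the orthogonal complement of $(A-\tau I)\mathbf y$ in that subspace. Then*

$$
\sin\angle(\mathbf x,\mathbf y)\le{\rm cond}(A-\tau I)\,\sqrt{1+\frac{\|P(A-\tau I)^{-1}(I-P)\|^2}{\sigma_{\min}\big(\widehat G-(\lambda-\tau)^{-1}I\big)^2}}\;\epsilon .
$$

**Theorem 2.2** [20, Section 4]. *For small $\epsilon$ there are a number $\phi=O\big({\rm cond}(A-\tau I)\,\epsilon/|\lambda-\tau|\big)$ and a harmonic Ritz value $\theta$ such that*

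$$
\Big|\frac1{\lambda-\tau}-\frac1{\theta-\tau}\Big|\le\big(2\|(A-\tau I)^{-1}\|+\phi\big)^{1-1/m}\phi^{1/m}.
$$

The exponent $1/m$ comes from Elsner's theorem [8], as in the analysis of the standard method by Jia and Stewart [12]. The denominator in Theorem 2.1 can vanish, and a separation condition of this kind is still assumed in recent work [10]. The operator theory of Galerkin methods assumes instead that the projected operators converge in gap [2]. Conditions under which Ritz values inherit the accuracy of a subspace are asked for in [1, Section 3.3]. Some hypothesis beyond the eigenvalues is necessary, since Ritz values and harmonic Ritz values can be prescribed almost at will [6, 7].

Shao [16] recently obtained errors $O(\epsilon)$ with high probability, for arbitrary subspaces, by using a Gaussian test space. The constants there depend on $m$. We leave the method unchanged and use the structure of the subspace.

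Several classical ideas enter our analysis. Widom [19] showed that orthogonal polynomials have a bounded number of zeros in each compact subset of the unbounded component of the complement of the support. Lemma 5.1 is an analogue for non-normal operators and arbitrary components. Its proof uses a curvature formula of the kind familiar from Cowen–Douglas theory [5]. Convergence off small exceptional sets is modelled on the Nuttall–Pommerenke theorem for Padé approximants [15]. The description of GMRES stagnation by a generalized field of values is taken from [9].

## 3. A deflation argument

In this section we reduce the convergence problem to a lower bound for one cosine. Let $\lambda=0$, and let $\mathcal K$ have residual rank at most $b$. Let $\mathbf v$ be the normalized orthogonal projection of $\mathbf x$ onto $\mathcal K$. Then $\sin\angle(\mathbf x,\mathbf v)=\epsilon$ and $\|A\mathbf v\|\le a\epsilon$. Define

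$$
\mathcal K'=\mathcal K\cap\mathbf v^\perp,\qquad B=(I-\mathbf v\mathbf v^{\rm H})A\big|_{\mathbf v^\perp}.
$$

Since $\mathcal K'+B\mathcal K'\subseteq(\mathcal K+A\mathcal K)\cap\mathbf v^\perp$, we have

$$
\dim(\mathcal K'+B\mathcal K')\le\dim\mathcal K'+b. \tag{3.1}
$$

The plane rotation $U$ taking $\mathbf v$ to $\mathbf x$ satisfies $\|U-I\|\le\sqrt2\,\epsilon$. As $UBU^{\rm H}$ is the compression of $UAU^{\rm H}$ to $\mathbf x^\perp$,

$$
\|UBU^{\rm H}-A_\perp\|\le3a\epsilon. \tag{3.2}
$$

Thus $\|(B-zI)^{-1}\|\le1/({\rm sep}(z)-3a\epsilon)$ whenever ${\rm sep}(z)>3a\epsilon$. Since ${\rm sep}(\tau)\ge a/\kappa$, the operator $B-\tau I$ is invertible if $4\kappa\epsilon\le1$.

When $B-zI$ is invertible, let $P(z)$ be the orthogonal projector onto $(B-zI)\mathcal K'$. Let $c(z,z')$ be the cosine of the largest principal angle between the ranges of $P(z)$ and $P(z')$, with $c=1$ if $m=1$. This function is symmetric in $z$ and $z'$. Every unit vector of $B\mathcal K'$ is within $|z|\|B^{-1}\|$ of $(B-zI)\mathcal K'$, so

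$$
|c(z,\tau)-c(0,\tau)|\le\|P(z)-P(0)\|=\sqrt{1-c(z,0)^2}\le|z|\,\|B^{-1}\|. \tag{3.3}
$$

We use the homotopy $A_t=A-(1-t)A\mathbf v\mathbf v^{\rm H}$, $0\le t\le1$, for which $A_1=A$ and $A_0\mathbf v=\mathbf 0$.

**Lemma 3.1.** *Suppose that $4\kappa\epsilon\le1$, $\|(B-zI)^{-1}\|\le2/s$ and $c=c(z,\tau)>4\kappa\epsilon$. If $(z,\mathbf y)$ satisfies (1.1) with $A_t$ in place of $A$, then*

$$
\tan\angle(\mathbf v,\mathbf y)\le\frac{6a\epsilon}{cs},\qquad |z|\le\frac{9a^2\epsilon}{cs}.
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto

$$
(A_0-\tau I)\mathcal K={\rm span}\{\mathbf v\}\oplus(B-\tau I)\mathcal K'. \tag{3.4}
$$

For every $\mathbf q$ we have $\|(A_0-\tau I)\mathbf q\|\ge(a/\kappa-a\epsilon)\|\mathbf q\|\ge\frac{3a}{4\kappa}\|\mathbf q\|$. Hence each unit vector in (3.4) is within $\frac43\kappa\epsilon\le c/3$ of $(A_t-\tau I)\mathcal K$. The residual $\mathbf g=(A_t-zI)\mathbf y$ is orthogonal to the latter space. Therefore $\|\Pi\mathbf g\|\le\frac c3\|\mathbf g\|$, which implies

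$$
\|\Pi\mathbf g\|\le\tfrac c2\|(I-\Pi)\mathbf g\|. \tag{3.5}
$$

Write $\mathbf y=\alpha\mathbf v+\mathbf y'$ with $\mathbf y'\in\mathcal K'$. Then

$$
\mathbf g=(\mathbf v^{\rm H}A\mathbf y'-z\alpha)\mathbf v+(B-zI)\mathbf y'+t\alpha A\mathbf v .
$$

Put $\xi=\|(B-zI)\mathbf y'\|$ and $\eta=a\epsilon|\alpha|$. We have $\|\Pi\mathbf g\|\ge c\xi-\eta$ and $\|(I-\Pi)\mathbf g\|\le\xi+\eta$, so (3.5) gives $\xi\le3\eta/c$. Thus $\|\mathbf y'\|\le6\eta/(cs)$. This shows that $\alpha\ne0$ and proves the first bound.

Moreover, $|\mathbf v^{\rm H}\mathbf g|\le\frac c2(\xi+\eta)\le2\eta$. Hence $|z\alpha|\le a\|\mathbf y'\|+3\eta\le9a\eta/(cs)$. ∎

**Lemma 3.2.** *Suppose that $4\kappa\epsilon\le1$, $0<\rho\le s$, and $\|(B-zI)^{-1}\|\le2/s$ for $|z|\le\rho$. If*

$$
(\rho/s)\,c(z,\tau)>9\chi\epsilon\qquad\text{for }|z|=\rho, \tag{3.6}
$$

*then $A$ has a harmonic Ritz value in $|z|<\rho$. It has exactly one there if, in addition, $c(z,\tau)>0$ throughout this disc.*

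*Proof.* Let $D_t(z)$ be the determinant (1.2) for $A_t$. On the circle, (3.6) gives $c>4\kappa\epsilon$ and $\rho>9a^2\epsilon/(cs)$. By Lemma 3.1, no $D_t$ vanishes there. By the argument principle, $D_0$ and $D_1$ have equally many zeros inside.

Let $V'$ be an orthonormal basis of $\mathcal K'$. By (3.4), $D_0(z)$ is a nonzero constant multiple of

$$
z\det\big(V'^{\rm H}(B-\tau I)^{\rm H}(B-zI)V'\big).
$$

In the disc, the last determinant vanishes exactly where $c(z,\tau)=0$. ∎

The radius $\rho$ will be chosen by the following form of a classical minimum modulus argument.

**Lemma 3.3.** *Let $p(z)=\sum_{i<k}p_iz^i$ and $\delta>0$. There is $\rho\in(0,\delta]$ such that*

$$
\rho\min_{|z|=\rho}|p(z)|\ge6^{-k}\sum_{i<k}|p_i|\delta^{i+1}.
$$

*Proof.* We may assume that $p(z)=\gamma\prod_j(z-z_j)$ with $\gamma\neq0$. The real polynomial $q(t)=|\gamma|\,t\prod_j(t-|z_j|)$ has degree at most $k$. It satisfies $t|p(z)|\ge|q(t)|$ for $|z|=t$, and $|q(-\delta)|\ge\sum_i|p_i|\delta^{i+1}$. By the extremal property of the Chebyshev polynomial $T_k$,

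$$
|q(-\delta)|\le T_k(3)\max_{[0,\delta]}|q|\le6^k\max_{[0,\delta]}|q|.
$$

Take for $\rho$ a point where the maximum is attained. ∎

## 4. The order of convergence of harmonic Ritz values

We now determine the exponent that replaces $1/m$ for Krylov subspaces. Define

$$
S=(A_\perp-\tau I)(A_\perp-\lambda I)^{-1},\qquad
\mu_k=\inf_{\mathbf r\perp\mathbf x,\ \|\mathbf r\|=1}\ \max_{1\le j\le k}\frac{s^j\,\big|\mathbf r^{\rm H}(A_\perp-\tau I)(A_\perp-\lambda I)^{-j}\mathbf r\big|}{s+|\tau-\lambda|}.
$$

Then $0\le\mu_k\le1$. The *stagnation index* $k(\tau)$ is the least $k$ with $\mu_k>0$, or $\infty$ if there is none. It does not depend on $s$ or on any subspace.

Since $S=I+(\lambda-\tau)(A_\perp-\lambda I)^{-1}$, the $k$ operators in the definition of $\mu_k$ have the same span as $S,\dots,S^k$. For a matrix, therefore, $\mu_k=0$ means that some $\mathbf r\ne\mathbf 0$ is orthogonal to $S\mathbf r,\dots,S^k\mathbf r$. That is, GMRES applied to $S$ with initial residual $\mathbf r$ stagnates for $k$ steps.

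In general, if $p$ is a polynomial with $p(0)=1$ and $\|p(S)\|<1$, then $\mathbf r^{\rm H}(I-p(S))\mathbf r$ is bounded away from zero on the unit sphere. Hence

$$
k(\tau)\le\deg p. \tag{4.1}
$$

**Theorem 4.1.** *Let $\mu_k>0$, and let $\mathcal K$ be a subspace of any finite dimension with residual rank at most one. Put $\delta=6(50\chi\epsilon/\mu_k)^{1/k}$. If $\delta\le6^{-k}\mu_k/8$, then there is a harmonic Ritz value $\theta$ with*

$$
|\theta-\lambda|\le6s\Big(\frac{50\chi\epsilon}{\mu_k}\Big)^{1/k}.
$$

*Proof.* If $\epsilon=0$, take $\theta=\lambda$. Otherwise, shift and scale so that $\lambda=0$ and $s=1$, and write $\mu=\mu_k$. Then $\mu(\delta/6)^k=50\chi\epsilon$ and $\delta\le1/48$. Consequently $4\kappa\epsilon\le1$, and $\eta:=3a\epsilon$ satisfies $k\eta\le\mu/4$. By (3.2), $\|(B-zI)^{-1}\|\le2$ for $|z|\le\delta$, and

$$
\|UB^{-j}U^{\rm H}-A_\perp^{-j}\|\le(1-\eta)^{-j}-1\le\mu/3\qquad(0\le j\le k).
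$$

It follows that, for $1\le j\le k$ and every unit vector $\mathbf r\perp\mathbf v$,

$$
\|(B-\tau I)B^{-j}\|\le\tfrac43(1+|\tau|),\qquad
\max_{1\le l\le k}\big|\mathbf r^{\rm H}(B-\tau I)B^{-l}\mathbf r\big|\ge\tfrac23\mu(1+|\tau|). \tag{4.2}
$$

As $\epsilon>0$, the subspace $\mathcal K$ is proper. So by (3.1) there is an $m$-dimensional subspace $\mathcal Z\subseteq\mathbf v^\perp$ containing $\mathcal K'+B\mathcal K'$. Let $\mathbf r(z)$ be a unit normal of the hyperplane $(B-zI)\mathcal K'$ in $\mathcal Z$. Then $c(z,z')=|\mathbf r(z)^{\rm H}\mathbf r(z')|$. Write $\mathbf r=\mathbf r(\tau)$ and $\mathbf r_0=\mathbf r(0)$.

Starting from $\mathbf y_0=\mathbf r$, form the orthogonal decompositions

$$
\mathbf y_i=f_i\mathbf r_0+B\mathbf y_{i+1},\qquad \mathbf y_{i+1}\in\mathcal K',\quad i=0,1,\dots \tag{4.3}
$$

We have $|f_i|\le\|\mathbf y_i\|\le(1-\eta)^{-i}$. Put $f(z)=\sum_{i\ge0}f_iz^i$. For $|z|\le\delta$, multiplying (4.3) by $z^i$ and summing gives

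$$
\mathbf r=f(z)\mathbf r_0+(B-zI)\sum_{i\ge1}z^{i-1}\mathbf y_i .
$$

Take the inner product with $\mathbf r(z)$ and use (3.3). This yields

$$
c(z,\tau)=|f(z)|\,c(z,0)\ge0.9\,|f(z)|. \tag{4.4}
$$

Next we show that $f_0,\dots,f_{k-1}$ cannot all be small. By induction from (4.3),

$$
B^{-j}\mathbf r=\mathbf y_j+\sum_{i<j}f_iB^{i-j}\mathbf r_0 .
$$

For $j\ge1$ the vector $(B-\tau I)\mathbf y_j$ is orthogonal to $\mathbf r$, and so

$$
\mathbf r^{\rm H}(B-\tau I)B^{-j}\mathbf r=\sum_{i<j}f_i\,\mathbf r^{\rm H}(B-\tau I)B^{i-j}\mathbf r_0 .
$$

Now (4.2) gives $\sum_{i<k}|f_i|\ge\mu/2$. On the other hand, $\sum_{i\ge k}|f_i|\delta^i\le2\delta^k$.

Apply Lemma 3.3 to $\sum_{i<k}f_iz^i$. We obtain $\rho\in(0,\delta]$ such that, on $|z|=\rho$,

$$
\rho|f(z)|\ge\frac\mu2\Big(\frac\delta6\Big)^k-2\delta^{k+1}\ge\frac\mu4\Big(\frac\delta6\Big)^k=12.5\,\chi\epsilon .
$$

By (4.4), condition (3.6) holds, and Lemma 3.2 completes the proof. ∎

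For every matrix $A_\perp$, the exponent $1/k(\tau)$ is optimal for all couplings $\mathbf w$ outside a hyperplane.

**Theorem 4.2.** *Let $A$ be a matrix and $k=k(\tau)$. There is a vector $\mathbf q\ne\mathbf 0$, depending only on $A_\perp$, $\lambda$ and $\tau$, with the following property. If $\mathbf w^{\rm H}\mathbf q\ne0$, then there are $\gamma>0$ and Krylov subspaces $\mathcal K_t$, with $0<\epsilon_t\to0$ as $t\downarrow0$, all of whose harmonic Ritz values satisfy*

$$
|\theta-\lambda|\ge\gamma\,\epsilon_t^{1/k}.
$$

*Proof.* The index $k$ is finite, by (4.1) applied to the minimal polynomial of $S$. By compactness, there is a unit vector $\mathbf r\perp\mathbf x$ orthogonal to $S\mathbf r,\dots,S^{k-1}\mathbf r$.

The vectors $\mathbf r,S\mathbf r,\dots,S^{k-1}\mathbf r$ are linearly independent. Otherwise the span of $\mathbf r,\dots,S^{k-2}\mathbf r$ would be invariant under the invertible matrix $S$, and $\mathbf r$ would lie in the span of $S\mathbf r,\dots,S^{k-1}\mathbf r$. Hence, with $\lambda=0$, the vectors $A_\perp^{-j}\mathbf r$, $0\le j<k$, are independent.

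Put $\mathbf q=A_\perp^{-1}\mathbf r$, $\beta=\mathbf w^{\rm H}\mathbf q$ and $\mathbf u=A_\perp^{-k}\mathbf r$. The projection of $A^j\mathbf u$ onto $\mathbf x^\perp$ is $A_\perp^{j-k}\mathbf r$, and $A^k\mathbf u=\mathbf r+\beta\mathbf x$. Define

$$
\mathcal K_t={\rm span}\{\mathbf x+t\mathbf u,A\mathbf u,\dots,A^{k-1}\mathbf u\},\qquad \mathcal Z_t=\mathcal K_t+{\rm span}\{A^k\mathbf u\}.
$$

These $k+1$ vectors are independent for small $t\ge0$. For $t>0$ we have $\mathcal K_t=\mathcal K_k(A,\mathbf x+t\mathbf u)$ and $\epsilon_t\le t\|\mathbf u\|$.

At $t=0$, the normal of $(A-\tau I)\mathcal K_t$ in $\mathcal Z_t$ is $\mathbf r=A^k\mathbf u-\beta\mathbf x$. The normal direction depends smoothly on $t$, so it is spanned by

$$
\mathbf r_t=A^k\mathbf u+\sum_{j=1}^{k-1}c_j(t)A^j\mathbf u+c_0(t)(\mathbf x+t\mathbf u),
$$

where $c_0(t)=-\beta+O(t)$ and $c_j(t)=O(t)$ for $j\ge1$. Thus $t\mathbf r_t=p_t(A)(\mathbf x+t\mathbf u)$ with

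$$
p_t(z)=z^k+\sum_{j=1}^{k-1}c_j(t)z^j+t\,c_0(t).
$$

For $t>0$, a harmonic Ritz vector has the form $h(A)(\mathbf x+t\mathbf u)$ with $\deg h<k$, and its residual is a multiple of $\mathbf r_t$. By independence, $(z-\theta)h(z)$ is a nonzero multiple of $p_t(z)$, so $p_t(\theta)=0$. All zeros of $p_t$ tend to $0$, and hence they satisfy $\theta^k=\beta t(1+o(1))$. This proves the bound. It also shows that $0$ is not a harmonic Ritz value, so $\epsilon_t>0$. ∎

**Remark 4.1.** The refined harmonic Ritz vector $\widehat{\mathbf y}$ minimizes $\|(A-\theta I)\mathbf y\|$ over unit vectors of $\mathcal K$. It satisfies

$$
{\rm sep}(\theta)\sin\angle(\mathbf x,\widehat{\mathbf y})\le\|(A-\theta I)\widehat{\mathbf y}\|\le a\epsilon+|\theta-\lambda|.
$$

Hence each of our bounds for $\theta$ gives a dimension-free bound for $\widehat{\mathbf y}$.

**Remark 4.2.** The standard Rayleigh–Ritz method is covered as well, and plays the role of $\tau=\infty$. Let $\zeta\notin\Lambda(A)$. A number $\theta\ne\zeta$ is a Ritz value of $A$ in $\mathcal K$ exactly when $1/(\theta-\zeta)$ is a harmonic Ritz value of $(A-\zeta I)^{-1}$ in $(A-\zeta I)\mathcal K$ with target $0$. This transformation preserves Krylov subspaces and the residual rank. It changes $\epsilon$ by at most the factor ${\rm cond}(A-\zeta I)$ [20, Section 3].

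The following example shows that the restriction on the residual rank cannot be dropped.

**Example 1.** Let $J$ be the nilpotent upper Jordan block of order $m-1$, and let

$$
\lambda=0,\qquad A_\perp=\begin{bmatrix}J&I\\ I-J^2&-J\end{bmatrix},\qquad \mathbf w=\begin{bmatrix}\mathbf e_1\\ \mathbf 0\end{bmatrix}.
$$

Then $A_\perp^2=I$ and $\|A\|\le4$. By (4.1), Theorem 4.1 and Remark 4.2, Krylov subspaces give Ritz values with error $O(\epsilon^{1/2})$.

Now let $\mathcal K$ be spanned by $(\sqrt{1-\epsilon^2};\mathbf 0;\epsilon\mathbf e_{m-1})$ and all vectors $(0;\mathbf y;\mathbf 0)$. The compression of $A$ to $\mathcal K$ has characteristic polynomial $z^m-\epsilon^2z^{m-2}-\epsilon\sqrt{1-\epsilon^2}$. As $\epsilon\to0$, all its zeros have modulus asymptotic to $\epsilon^{1/m}$.

## 5. On the convergence of harmonic Ritz vectors

By Lemma 3.1, the harmonic Ritz vector is accurate unless $c(\lambda,\tau)$ is small. Since $c$ is symmetric, we may regard this number as a function of the target, and it equals $1$ at $\tau=\lambda$. We show that it can be small only near a bounded number of points.

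Let $\Omega$ be a connected open set such that

$$
\{|z-\lambda|<s\}\subseteq\Omega\subseteq\{|z-\lambda|<R\},\qquad {\rm sep}(z)\ge s\quad\text{on }\Omega. \tag{5.1}
$$

Let $d_\Omega$ be its hyperbolic distance, normalized so that the distance from $0$ to $\zeta$ in the unit disc is $\log\frac{1+|\zeta|}{1-|\zeta|}$. Fix $d\ge0$ and an integer $b\ge1$, and put

$$
E=\{z\in\Omega:\ d_\Omega(\lambda,z)\le d\},\qquad N=\big\lceil6\,b\,(R/s)^2e^d\big\rceil. \tag{5.2}
$$

Every compact subset of $\Omega_\lambda$ lies in such a set $E$, for suitable $\Omega$, $s$ and $d$. As a concrete case, suppose that a path of length $\ell$ joins $\lambda$ to $\tau$ and that ${\rm sep}\ge2s$ along it. Then we may take for $\Omega$ the open $s$-neighbourhood of the path, with $R=\ell+s$ and $d=2\ell/s$. In this case $N$ depends only on $b$ and $\ell/s$.

**Lemma 5.1.** *Assume (5.1) and (5.2). Let $\mathcal K$ have residual rank at most $b$, and let $6a\epsilon\le s$. For every $z_0\in\Omega$ there are $z_1,\dots,z_N\in\Omega$ such that*

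$$
c(z,z_0)\ge\prod_{j=1}^N\frac{|z-z_j|}{15R}\qquad\text{whenever }d_\Omega(z_0,z)\le d+\log2 .
$$

*Proof.* We may assume $\lambda=0$ and $m\ge2$. Let $V'$ be an orthonormal basis of $\mathcal K'$, and put

$$
Y(z)=(B-zI)V',\qquad G(z)=Y(z)^{\rm H}Y(z),\qquad g(z)=\tfrac12\log\det G(z).
$$

By (3.2), $\|G(z)^{-1}\|\le4/s^2$ on $\Omega$. From $\partial_zG=-Y^{\rm H}V'$, $\partial_{\bar z}G=-V'^{\rm H}Y$ and $\partial_z\partial_{\bar z}G=I$ we obtain

$$
\Delta g=2\,\partial_z\partial_{\bar z}\log\det G=2\,{\rm tr}\big(G^{-1}V'^{\rm H}(I-P(z))V'\big).
$$

The range of $(I-P(z))V'$ lies in the orthogonal complement of $(B-zI)\mathcal K'$ in $\mathcal K'+B\mathcal K'$. By (3.1), the positive semidefinite contraction $V'^{\rm H}(I-P(z))V'$ therefore has rank at most $b$. This gives the estimate that removes the dependence on $m$:

$$
0\le\Delta g\le8b/s^2\qquad\text{on }\Omega. \tag{5.3}
$$

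Let $\psi$ be a universal covering map from the unit disc onto $\Omega$ with $\psi(0)=z_0$, and put $Q=2bR^2/s^2$. By (5.3), $g\circ\psi$ is subharmonic and has the superharmonic majorant $g\circ\psi+2b(R^2-|\psi|^2)/s^2$. Its least harmonic majorant $h$ lies between the two, so

$$
g\circ\psi\le h\le g\circ\psi+Q .
$$

Since $h$ has a harmonic conjugate, there is a holomorphic function $F$ on the unit disc with

$$
|F(\zeta)|=\big|\det\big(Y(z_0)^{\rm H}Y(\psi(\zeta))\big)\big|\,e^{-h(\zeta)-g(z_0)} .
$$

The number $|\det(Y(z_0)^{\rm H}Y(z))|\,e^{-g(z)-g(z_0)}$ is the product of the cosines of all principal angles between the ranges of $Y(z_0)$ and $Y(z)$. Consequently,

$$
|F(\zeta)|\le c(\psi(\zeta),z_0)\le1,\qquad |F(0)|\ge e^{-Q}.
$$

Let $\varrho=\tanh\frac{d+\log2}2$ and $\varrho'=\frac{1+\varrho}2$. Then $1/(1-\varrho)\le\frac32e^d$, and so $2Q/(1-\varrho)\le N$. Let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $F$ in $|\zeta|\le\varrho'$, and write

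$$
F(\zeta)=F_1(\zeta)\prod_{j=1}^\nu\frac{\zeta-\zeta_j}{1-\bar\zeta_j\zeta}.
$$

By the Schwarz lemma, $|F_1|\le1$. Hence $e^{-Q}\le\varrho'^{\,\nu}$, which gives $\nu\le Q/(1-\varrho')\le N$.

The function $-\log|F_1|$ is nonnegative and harmonic in $|\zeta|<\varrho'$, and it is at most $Q$ at the origin. For $|\zeta|\le\varrho$, Harnack's inequality gives

$$
-\log|F_1(\zeta)|\le Q\,\frac{\varrho'+\varrho}{\varrho'-\varrho}\le\frac{4Q}{1-\varrho}\le2N .
$$

Put $z_j=\psi(\zeta_j)$. By the Schwarz–Pick lemma for $\psi/R$, the $j$th Blaschke factor has modulus at least $|\psi(\zeta)-z_j|/(2R)$. Choose $z_{\nu+1},\dots,z_N\in\Omega$ arbitrarily. The corresponding factors are at most one, so

$$
c(\psi(\zeta),z_0)\ge e^{-2N}\prod_{j=1}^N\frac{|\psi(\zeta)-z_j|}{2R}\qquad(|\zeta|\le\varrho).
$$

Finally, $2e^2<15$, and every $z$ in the statement equals $\psi(\zeta)$ for some $|\zeta|\le\varrho$. ∎

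Taking $z_0=\tau$ gives a bound for harmonic Ritz values in the block case, valid for every target in $E\setminus\{\lambda\}$.

**Theorem 5.2.** *Assume (5.1) and (5.2). Let $\tau\in E\setminus\{\lambda\}$, and let $\mathcal K$ have residual rank at most $b$. If $\delta=90R(\chi\epsilon)^{1/(N+1)}\le s/3$, then there is a harmonic Ritz value with $|\theta-\lambda|\le\delta$.*

*Proof.* We may assume $\lambda=0$ and $\epsilon>0$. The hypothesis gives $\chi\epsilon\le1/270$, so $6a\epsilon\le s$ and $4\kappa\epsilon\le1$. For $|z|\le s/3$ we have $d_\Omega(0,z)\le\log2$ by (5.1). Thus Lemma 5.1 with $z_0=\tau$ applies to all such $z$.

Apply Lemma 3.3 to the monic polynomial $\prod_j(z-z_j)$, with $k=N+1$. It gives $\rho\in(0,\delta]$ such that, on $|z|=\rho$,

$$
\rho\,c(z,\tau)\ge(15R)^{-N}(\delta/6)^{N+1}=15R\chi\epsilon .
$$

Since $R\ge s$, Lemma 3.2 applies. ∎

Taking $z_0=\lambda$ instead gives the main result of this section.

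**Theorem 5.3.** *Assume (5.1) and (5.2). Let $\mathcal K$ have residual rank at most $b$, and let $6a\epsilon\le s$. There are points $z_1,\dots,z_N\in\Omega$, independent of the target, with the following property. Let $\tau\in E\setminus\{\lambda,z_1,\dots,z_N\}$, put*

$$
\omega=\prod_{j=1}^N\frac{|\tau-z_j|}{15R},
$$

*and suppose that $80\chi\epsilon\le\omega^2$. Then exactly one harmonic Ritz value $\theta$ lies in $|z-\lambda|<s\omega/4$. This value and its harmonic Ritz vector $\mathbf y$ satisfy*

$$
\sin\angle(\mathbf x,\mathbf y)\le\frac{13a}{s\,\omega}\,\epsilon,\qquad |\theta-\lambda|\le\frac{18a^2}{s\,\omega}\,\epsilon. \tag{5.4}
$$

*Proof.* Let $\lambda=0$, and take the points of Lemma 5.1 for $z_0=0$. They do not depend on $\tau$, because $B$ and $\mathcal K'$ do not. By symmetry, $c(0,\tau)\ge\omega$. For $|z|\le\rho:=s\omega/4$ we have $\|(B-zI)^{-1}\|\le2/s$, and (3.3) gives

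$$
c(z,\tau)\ge\omega/2>4\kappa\epsilon .
$$

Moreover, $(\rho/s)\,c(z,\tau)\ge\omega^2/8>9\chi\epsilon$. By Lemma 3.2, the disc contains exactly one harmonic Ritz value. Lemma 3.1 with $t=1$ gives the bound for $\theta$, together with $\tan\angle(\mathbf v,\mathbf y)\le12a\epsilon/(s\omega)$. It remains to use $\sin\angle(\mathbf x,\mathbf y)\le\epsilon+\sin\angle(\mathbf v,\mathbf y)$. ∎

**Remark 5.1.** Remove from $E$ the discs of radius $\rho$ about $\lambda,z_1,\dots,z_N$. On the remaining set,

$$
\omega\ge\Big(\frac{\rho}{15R}\Big)^N,\qquad \kappa\le\frac as+\frac a\rho\Big(1+\frac as\Big).
$$

So the constants in (5.4) and the threshold for $\epsilon$ are uniform over all subspaces of residual rank at most $b$. The removed area is at most $(N+1)\pi\rho^2$.

**Corollary 5.4.** *Let $\mathcal K_1,\mathcal K_2,\dots$ be subspaces of bounded residual rank, and let $\epsilon_i=\sin\angle(\mathbf x,\mathcal K_i)$. Suppose that $\sum_i\epsilon_i^p<\infty$ for every $p>0$, as is the case for geometric decay. Then, for all $\tau\in\Omega_\lambda$ outside a set of Hausdorff dimension zero, there are harmonic Ritz pairs $(\theta_i,\mathbf y_i)$, defined for large $i$, with*

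$$
\sin\angle(\mathbf x,\mathbf y_i)+|\theta_i-\lambda|=O(\epsilon_i^{\alpha})\qquad\text{for every }\alpha<1 .
$$

*Proof.* Fix a set $E$ as in (5.2) and a number $\xi\in(0,1/2)$. For large $i$, let $X_i$ be the union of the $N$ closed discs of radius $15R\epsilon_i^{\xi/N}$ about the points that Theorem 5.3 assigns to $\mathcal K_i$. The $p$th powers of these radii are summable for every $p>0$. Hence the points lying in infinitely many $X_i$ form a set of Hausdorff dimension zero.

For any other $\tau\in E\setminus\{\lambda\}$ and all large $i$, we have $\omega>\epsilon_i^{\xi}$ and so $80\chi\epsilon_i\le\omega^2$. By (5.4), the errors are $O(\epsilon_i^{1-\xi})$. The pair so obtained is the one whose value is nearest to $\lambda$, so it does not depend on $\xi$. Now take the union of the exceptional sets over $\xi=1/3,1/4,\dots$ and over countably many sets $E$ covering $\Omega_\lambda$. ∎

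**Remark 5.2.** Consider the unrestarted harmonic Arnoldi method. Suppose that $\Omega_\lambda$ is unbounded and that the starting vector has a nonzero spectral component along $\mathbf x$. By Runge's theorem there is a polynomial $p$ with $p(\lambda)=1$ and $|p|<1$ on $\Lambda(A_\perp)$. The powers $p(A)^j$ converge geometrically to the spectral projector, so $\epsilon$ decays geometrically in $m$. By Theorem 5.2, a harmonic Ritz value converges geometrically for every $\tau\in\Omega_\lambda\setminus\{\lambda\}$, and Corollary 5.4 applies to the vectors.

Exceptional targets do occur, even for residual rank one.

**Example 2.** Let $A={\rm diag}(0,1,-1)$, $\lambda=0$ and $\tau=2$. Let $\mathcal K$ be the plane orthogonal to

$$
\mathbf n=\Big(\epsilon,\ \tfrac12\sqrt{1-\epsilon^2},\ \tfrac{\sqrt3}2\sqrt{1-\epsilon^2}\Big)^{\rm T},\qquad 0<\epsilon<1 .
$$

The harmonic Ritz vectors are $\mathbf y=(A-\theta I)^{-1}(A-2I)^{-1}\mathbf n$, subject to $\mathbf n^{\rm H}\mathbf y=0$. This equation gives $\theta=\pm\epsilon$. As $\epsilon\to0$, the two vectors tend in direction to $(\pm\sqrt3,-\sqrt3,1)^{\rm T}$, so neither approaches $\mathbf x=\mathbf e_1$.

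## 6. A characterization of the convergent targets

We now show that the condition $\tau\in\Omega_\lambda$ is necessary for every bounded operator. We use the following fact from Fredholm theory [4, Chapter XI, Sections 2 and 6]: if $\zeta\in\partial\Lambda(A)$ is not an isolated point of $\Lambda(A)$, then there is an orthonormal sequence $\mathbf u_i$ with $(A-\zeta I)\mathbf u_i\to\mathbf 0$.

**Theorem 6.1.** *Let $\lambda$ be a simple isolated eigenvalue of a bounded operator $A$, and let $\tau\notin\Lambda(A)$. The following are equivalent.*

*(a) $\tau\in\Omega_\lambda$.*

*(b) $k(\tau)<\infty$.*

*(c) For every $b$ there are $C,\alpha,\epsilon_0>0$ such that every subspace of residual rank at most $b$ with $\epsilon\le\epsilon_0$ has a harmonic Ritz value with $|\theta-\lambda|\le C\epsilon^\alpha$.*

*(d) Along every sequence of Krylov subspaces $\mathcal K_{m_i}(A,\mathbf u_i)$ with $\epsilon_i\to0$, the distance from $\lambda$ to the set of harmonic Ritz values tends to zero.*

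*If these conditions fail, then there is a sequence of Krylov subspaces with $\epsilon_i\to0$ whose harmonic Ritz values eventually avoid each compact subset of $\Omega_\lambda$. For large $i$, the angles between $\mathbf x$ and all its harmonic Ritz vectors are bounded away from zero.*

*Proof.* Suppose that (a) holds. The map $z\mapsto(z-\tau)/(z-\lambda)$ takes $\Lambda(A_\perp)$ onto $\Lambda(S)$. It takes a path from $\tau$ to $\lambda$ in $\Omega_\lambda$ to a path from $0$ to $\infty$ avoiding $\Lambda(S)$. By Runge's theorem, some polynomial $p$ has $p(0)=1$ and $|p|<1$ on $\Lambda(S)$. Then $\|p(S)^j\|<1$ for large $j$, and (4.1) gives (b).

Theorem 4.1 shows that (b) implies (d). Theorem 5.2 shows that (a) implies (c), and (c) clearly implies (d). It remains to construct the stated sequence when $\tau\notin\Omega_\lambda$.

*Step 1: a measure on the separating spectrum.* Let $\Lambda'$ be the set of non-isolated points of $\Lambda(A)$. Let $D$ be the component containing $\tau$ of the complement of $\Lambda'$ in the Riemann sphere. Removing $\infty$ and the discrete set $D\cap\Lambda(A_\perp)$ leaves $D$ connected. Since $\tau\notin\Omega_\lambda$, it follows that $D$, and hence $\overline D$, is disjoint from the open set $\Omega_\lambda$. Also $\emptyset\ne\partial D\subseteq\Lambda'\cap\partial\Lambda(A)$.

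For $\theta\in\Omega_\lambda$, the function $g_\theta(z)=(z-\tau)/(z-\theta)$ is holomorphic near $\overline D$ and vanishes at $\tau$. Let $\nu$ be the harmonic measure of $D$ at $\tau$, which is a probability measure on $\partial D$. Then $\int g_\theta\,d\nu=0$.

Fix a closed disc or other infinite compact set $X\subset\Omega_\lambda$, and fix $t>0$. The functions $g_\theta$, $\theta\in X$, are equicontinuous on $\partial D$. Discretizing $\nu$, we find distinct $\zeta_1,\dots,\zeta_m\in\partial D$ and weights $p_j>0$ with sum one such that

$$
\sup_{\theta\in X}\Big|\sum_{j=1}^mp_j\,g_\theta(\zeta_j)\Big|<t^2\inf_{\theta\in X\setminus\{\lambda\}}|g_\theta(\lambda)|. \tag{6.1}
$$

*Step 2: a diagonal model.* Put $\zeta_0=\lambda$ and

$$
M={\rm diag}(\zeta_0,\dots,\zeta_m),\quad \mathbf n=(t,\sqrt{p_1},\dots,\sqrt{p_m})^{\rm T},\quad \mathcal L=\{\mathbf y:\ \mathbf n^{\rm H}(M-\tau I)\mathbf y=0\}.
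$$

Let $\mathbf h$ have entries $h_j=1/\big(n_j(\zeta_j-\tau)\prod_{i\ne j}(\zeta_j-\zeta_i)\big)$. For a polynomial $q$, the number $\mathbf n^{\rm H}(M-\tau I)q(M)\mathbf h$ is the divided difference $q[\zeta_0,\dots,\zeta_m]$, which vanishes if $\deg q<m$. All $h_j$ are nonzero, so comparing dimensions gives $\mathcal L=\mathcal K_m(M,\mathbf h)$. For the eigenvector $\mathbf e_0$,

$$
0<\sin\angle(\mathbf e_0,\mathcal L)=\frac{t|\lambda-\tau|}{\|(M-\tau I)^{\rm H}\mathbf n\|}\le\frac{t|\lambda-\tau|}{{\rm dist}(\tau,\Lambda(A))}. \tag{6.2}
$$

Since $(M-\tau I)\mathcal L=\mathbf n^\perp$, a harmonic Ritz pair of $M$ in $\mathcal L$ satisfies $(M-\theta I)\mathbf y\in{\rm span}\{\mathbf n\}$. For $\theta=\lambda$, this forces $\mathbf y$ to be a multiple of $\mathbf e_0$, which is not in $\mathcal L$. For $\theta\in X\setminus\{\lambda\}$, it forces $\mathbf y$ to be a multiple of $(M-\theta I)^{-1}\mathbf n$. The condition $\mathbf y\in\mathcal L$ then reads

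$$
t^2g_\theta(\lambda)+\sum_{j=1}^mp_j\,g_\theta(\zeta_j)=0,
$$

contrary to (6.1). Thus the model has no harmonic Ritz value in $X$.

*Step 3: transfer to $A$.* Each of $\zeta_1,\dots,\zeta_m$ has an orthonormal, hence weakly null, sequence of approximate eigenvectors. Choosing from these sequences one after another, we obtain linear maps $W_l$ from $\mathbb C^{m+1}$ into the Hilbert space with

$$
W_l\mathbf e_0=\mathbf x,\qquad W_l^{\rm H}W_l\to I,\qquad AW_l-W_lM\to0\qquad(l\to\infty).
$$

All inner products among $\mathbf x$ and the vectors $A^jW_l\mathbf h$, $0\le j\le m$, converge to those among $\mathbf e_0$ and the vectors $M^j\mathbf h$. Therefore the angle between $\mathbf x$ and $\mathcal K_m(A,W_l\mathbf h)$ converges to the angle in (6.2). Likewise, the coefficients of the polynomial (1.2), formed with the power basis, converge to those of the model.

For large $l$, this Krylov subspace has no harmonic Ritz value in $X$, and its $\epsilon$ is at most twice the right-hand side of (6.2). Letting $X$ exhaust $\Omega_\lambda$ and $t\to0$ gives the required sequence.

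Finally, every harmonic Ritz pair satisfies

$$
\frac1{\theta-\tau}=\frac{\mathbf y^{\rm H}(A-\tau I)^{\rm H}\mathbf y}{\|(A-\tau I)\mathbf y\|^2},
$$

where the left side is $0$ for an infinite harmonic Ritz value. If $\angle(\mathbf x,\mathbf y)\to0$ along a subsequence, then $\theta\to\lambda$, which has been excluded. ∎

**Remark 6.1.** If $\lambda$ is a point of the spectrum nearest to $\tau$, as is assumed in [20], then (a) holds. By Remark 4.2, the standard Ritz values have property (d) exactly when $\Omega_\lambda$ is unbounded. This makes precise the advantage of harmonic extraction for interior eigenvalues. For an eigenvalue enclosed by the rest of the spectrum, the standard method fails on some sequence of Krylov subspaces with $\epsilon\to0$. The harmonic Ritz values for a target in the same enclosure converge on all such sequences.

The dichotomy is already visible for normal matrices.

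**Example 3.** Let $A={\rm diag}(0,\zeta_1,\dots,\zeta_m)$, where the $\zeta_j$ are the $m$th roots of unity, and let $\lambda=0$. Let $\mathcal K$ be the hyperplane

$$
\epsilon y_0+\sqrt{(1-\epsilon^2)/m}\,\sum_{j=1}^m y_j=0 .
$$

As in Step 2, it is a Krylov subspace, and $\sin\angle(\mathbf x,\mathcal K)=\epsilon$. Summing over the roots of unity shows that the harmonic Ritz values in the open unit disc are the solutions there of

$$
(1-\epsilon^2)\sum_{j=1}^m(\bar\tau\theta)^j+\epsilon^2(1-\bar\tau^m)(1-\theta^m)=0 .
$$

Take $\epsilon=e^{-\sqrt m}$ and let $m\to\infty$. If $0<|\tau|<1$, one solution is asymptotic to $-\epsilon^2/\bar\tau$. If $|\tau|>1$, the second term dominates on each disc $|\theta|\le\rho<1$, so that disc eventually contains no solution. In both cases ${\rm sep}(\lambda)=1$, and ${\rm cond}(A-\tau I)$ is bounded in $m$.

## 7. Conclusion

The analysis in [20] obtains convergence of harmonic Ritz pairs from the following conditions:

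(i) the search subspace is good enough;

(ii) the target is not too close to the spectrum, relative to $\epsilon$;

(iii) $\epsilon^{1/m}$ is small, for the value;

(iv) the other computed values are separated from $\lambda$, for the vector.

For subspaces of bounded residual rank, we have replaced (iii) by

(v) the target can be joined to $\lambda$ without meeting the rest of the spectrum.

Condition (v) involves no computed quantity, and it is necessary as well as sufficient for convergence of the values along all sequences of Krylov subspaces. Under (v), condition (iv) can be dropped except for targets near a bounded number of points. For residual rank one, the order of convergence is at least $1/k(\tau)$, and for matrices with generic coupling this order is attained.

Our results have three limitations. The exponent $1/k(\tau)$ is not claimed to be optimal for special couplings such as $\mathbf w=\mathbf 0$. The number $N$ and the constants of Section 5 are independent of the dimensions, but they are large and have not been optimized. Finally, the results concern extraction, and they do not assert that a given restarting strategy drives $\epsilon$ to zero.
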